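\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\1{\mathbf{1}}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\UU{\mathbb{U}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\eps{\varepsilon}

\begin{document}

\title{On threshold estimation in TAR processes with ergodic innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the threshold in a nonlinear autoregression driven by a stationary ergodic sequence, which need not be Gaussian, Markov or mixing. Under a regularity condition on the density of two consecutive innovations given all the others, the Bayes estimator converges at the rate $n$ and is asymptotically efficient. The limit log-likelihood is a compound Poisson process, whose jumps are expressed through this two-sided density. We also construct a single estimator, which uses neither the regression functions nor the law of the innovations, and is asymptotically equivalent to the Bayes estimator in every such model with H\"older regularity. It comes with asymptotically exact confidence intervals. For Gaussian innovations the limit is governed by Kolmogorov's interpolation error, and it changes type when this error vanishes.
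\end{abstract}

\section{Introduction}

A nonlinear threshold autoregressive (TAR) process obeys the recursion
\begin{equation}\label{model}
X_{j+1}=m(X_j,\theta)+\eps_{j+1},\qquad
m(x,\theta):=h(x)\1_{\{x<\theta\}}+g(x)\1_{\{x\ge\theta\}}.
\end{equation}
The threshold $\theta$ lies in a bounded interval $\Theta=(\alpha,\beta)$ and has to be recovered from the sample $X^n=(X_0,\dots,X_n)$. We take $X_0$ independent of the innovations $(\eps_j)$, with a bounded density $f_0$.

The case of independent innovations is well understood. Chan \cite{Ch93} found that the least squares estimator converges at the rate $n$ to a functional of a compound Poisson process. The efficient estimator is the Bayes one. It was studied in \cite{ChK} for the linear Gaussian model, and by Chigansky and Kutoyants \cite{CK12} for nonlinear $h,g$ and a general innovation density, assuming that $(X_j)$ mixes geometrically. In threshold regression with independent observations, Yu \cite{Yu} obtained an efficient empirical Bayes estimator and posterior intervals when the noise density is unknown.

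Much less is known for dependent innovations. Least squares theory is available for threshold ARMA models \cite{LLL}, while the recent papers \cite{BHR}, \cite{CS} go in a different direction and relax the ergodicity of the threshold variable. The only efficiency result known to us is that of \cite{CK13}, where the regimes are linear and the noise is Gaussian with a finite dimensional Kalman filter. Two problems are left open in Section 1.1 of \cite{CK13}. One is Gaussian noise without Markov structure, such as fractional noise. The other is non-Gaussian noise, for which a compound Poisson limit is conjectured and no closed form is expected.

We solve both problems without using filtering equations or mixing, and we show that efficiency requires no knowledge of the model. Our conditions are as follows.
\begin{enumerate}
\renewcommand{\theenumi}{({\bf a\arabic{enumi}})}
\renewcommand{\labelenumi}{\theenumi}
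\item\label{a1} The prior density $p(\theta)$ is continuous and positive on $[\alpha,\beta]$.
\item\label{a2} The functions $h,g$ are continuous and $\delta:=g-h$ has no zeros in $[\alpha,\beta]$.
\item\label{a3} The sequence $(\eps_j)_{j\in\ZZ}$ is stationary and ergodic. Given $(\eps_i,\ i\ne0,1)$, the pair $(\eps_0,\eps_1)$ has a conditional density $q(y,z)>0$. The random functions $q(y,z)$ and $\bar q(y):=\int q(y,z)dz$ are bounded by a nonrandom constant and have a nonrandom modulus of continuity on each compact set.
\item\label{a4} Under the true value $\theta_0\in\Theta$, the sequence $(X_j)$ is bounded in probability.
\item\label{a5} (Used only in Theorem \ref{T2}.) The functions $h,g$ are locally H\"older and, for some constants $C,\gamma>0$ and all $y,s,t$,
$$\int|q(y+s,z+t)-q(y,z)|\,dz\le C(|s|+|t|)^\gamma .$$
\end{enumerate}
For i.i.d.\ innovations \ref{a3} says that their density is positive, bounded and continuous, as in \cite{CK12}. Dependent examples are given in the remarks below. Condition \ref{a4} holds if $\Ex\ln^+|\eps_0|<\infty$ and
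\begin{equation}\label{growth}
|h(x)|\vee|g(x)|\le\rho|x|+C\quad\text{for some }\rho<1 .
\end{equation}

By \ref{a3}, the law of $(\eps_1,\dots,\eps_n)$ is equivalent to each of its translates, and so has a positive density $f_n$. In terms of the residuals $\eps^\theta_j:=X_j-m(X_{j-1},\theta)$, the likelihood and the Bayes estimator are
$$
L(\theta)=f_0(X_0)f_n(\eps_1^\theta,\dots,\eps_n^\theta),\qquad
\tilde\theta_n=\frac{\int_\Theta\theta\,p(\theta)L(\theta)d\theta}{\int_\Theta p(\theta)L(\theta)d\theta}.
$$

Lemma \ref{erg} below shows that $(X_j)$ has the same time averages as a stationary solution $(\bar X_j)$ of \eqref{model}. Put $y_0:=\theta_0-m(\bar X_{-1},\theta_0)$. Then $\lambda:=\Ex\bar q(y_0)>0$ is the density of $\bar X_0$ at $\theta_0$. Define the laws of two random variables $\xi^\pm$ by
\begin{equation}\label{jump}
\Ex F(\xi^\pm)=\frac1\lambda\,\Ex\int F\Big(\ln\frac{q(y_0,z\pm\delta(\theta_0))}{q(y_0,z)}\Big)q(y_0,z)\,dz .
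\end{equation}
Thus $\xi^\pm$ is the log-likelihood ratio for a shift of $\eps_1$, given both its past and its future, on the event $\bar X_0=\theta_0$. Let $\xi^\pm_l$ be copies of $\xi^\pm$ and $N_\pm$ Poisson processes of intensity $\lambda$, all independent, and set
\begin{equation}\label{Z}
\ln Z(u)=\begin{cases}\sum_{l=1}^{N_+(u)}\xi_l^+,&u\ge0,\\[2pt] \sum_{l=1}^{N_-(-u)}\xi_l^-,&u<0,\end{cases}
\qquad\tilde u=\frac{\int uZ(u)du}{\int Z(u)du}.
\end{equation}

\begin{theorem}\label{T1}
Assume \ref{a1}--\ref{a4}. Then the finite dimensional distributions of $Z_n(u):=L(\theta_0+u/n)/L(\theta_0)$ converge to those of $Z$, and
$$n(\tilde\theta_n-\theta_0)\Longrightarrow\tilde u .$$
Every sequence of estimators $(\bar\theta_n)$ satisfies
\begin{equation}\label{LB}
\lim_{M\to\infty}\lim_{K\to\infty}\varliminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le K/n}
\Ex_\theta\big[n^2(\bar\theta_n-\theta)^2\wedge M\big]\ge\Ex\tilde u^2 .
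\end{equation}
For $\tilde\theta_n$ the limit in $n$ exists and equality holds.
\end{theorem}

The Bayes estimator depends on the whole law of the innovations, for which ergodicity provides no rate of estimation. Nevertheless the following procedure, which uses only $X^n$ and $\Theta$, does equally well. Put $n_0=\lfloor\sqrt n\rfloor$, $d=n^{-1/8}$, $b=n^{-1/10}$ and $k=\lfloor\ln\ln n\rfloor$.

{\it Step 1.} Compute
$$S_i=\frac1{n_0d}\sum_{j=1}^{n_0}\1_{\{id\le X_j<(i+1)d\}}\arctan X_{j+1},$$
and let $\check\theta=id$, where $i$ maximizes $|S_{i+1}-S_{i-1}|$ subject to $\alpha-d\le id\le\beta$.

{\it Step 2.} Call $Y_j:=(X_{j+i})_{i\ne0}$ the {\it context} of $X_j$. Cut the real line at the points of $2^{-k}\ZZ\cap[-k,k]$. Let $\PP_k$ be the finite partition which classifies a context $w=(w_i)_{i\neq 0}$ by the pieces containing $w_i$, $0<|i|\le k$. Let
$$T=\{j:\ n_0+1<j\le n-k,\ |X_j-\check\theta|<b\},\qquad v_j=\1_{\{X_j<\check\theta\}}.$$
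With $T_j(w)$ the set of those $i\in T$, $i<j-k$, for which $Y_i$ lies in the same cell of $\PP_k$ as $w$, put
$$\mu_j(w)=\frac{1+\sum_{i\in T_j(w)}v_i}{2+|T_j(w)|}.$$

{\it Step 3.} Set $L^*(\theta)=0$ for $|\theta-\check\theta|\ge b$, and otherwise
$$L^*(\theta)=\prod_{j\in T:\,X_j<\theta}\frac{\mu_j(Y_j)}{1-\mu_j(Y_j)}.$$
The estimator is $\theta_n^*=\int\theta L^*(\theta)d\theta\big/\int L^*(\theta)d\theta$.

\begin{theorem}\label{T2}
Assume \ref{a1}--\ref{a5}. Then $n(\theta_n^*-\tilde\theta_n)\to0$ in probability, and $\theta_n^*$ attains the bound \eqref{LB}. For $0<t_1<t_2<1$, the interval between the $t_1$- and $t_2$-quantiles of the density $L^*/\int L^*$ covers $\theta_0$ with probability tending to $t_2-t_1$.
\end{theorem}

Now let $(\eps_j)$ be centered Gaussian, with $\Ex\eps_0\eps_j=\int_{-\pi}^\pi e^{{\bf i}jt}s(t)dt$ and $\int\ln s>-\infty$. By the theorems of Szeg\H{o} and Kolmogorov (see \cite{Roz}), the prediction error $\sigma^2:={\rm Var}(\eps_0|\eps_i,\,i<0)$ is positive, and the interpolation error is
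$$\sigma_*^2:={\rm Var}(\eps_0|\eps_i,\,i\ne0)=4\pi^2\Big/\int_{-\pi}^\pi\frac{dt}{s(t)},$$
which is zero if the integral diverges.

\begin{theorem}\label{T3}
For such Gaussian innovations assume \ref{a1}, \ref{a2} and \eqref{growth}, and let $X_0$ have moments of all orders.
\begin{enumerate}
\item[(i)] If $\sigma_*>0$, then Theorem \ref{T1} applies, and $\xi^\pm\sim N(-D/2,D)$ with $D=\delta(\theta_0)^2/\sigma_*^2$.
\item[(ii)] If $\sigma_*=0$ and $h,g$ have Lipschitz constant $\rho<1$, then
$$n(\tilde\theta_n-\theta_0)\Longrightarrow\tilde u:=(\tau_+-\tau_-)/2 .$$
Here $\tau_\pm$ are independent exponential variables, whose rate $\lambda$ is the stationary density at $\theta_0$.
\end{enumerate}
In both cases $n^p\,\Ex_{\theta_0}|\tilde\theta_n-\theta_0|^p\to\Ex|\tilde u|^p$ for all $p>0$.
\end{theorem}

\begin{remark}[Hidden signals]
Let $\eps_j=\zeta_j+e_j$, where $(\zeta_j)$ is an {\it arbitrary} stationary ergodic sequence and $(e_j)$ is an independent i.i.d.\ sequence with a positive, uniformly continuous density $f$. Then
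$$q(y,z)=\Ex\big(f(y-\zeta_0)f(z-\zeta_1)\,\big|\,\eps_i,\ i\ne0,1\big),$$
so \ref{a3} holds. The bound in \ref{a5} holds if $f$ is Lipschitz and $f'$ is integrable. The signal may have long memory or heavy tails, or be quasi-periodic. In \cite{CK13} it is a Gaussian AR(1) process with coefficient $a$, and both driving noises are standard normal. In this case Theorem \ref{T3} gives $D=\delta(\theta_0)^2\big(1-(4+a^4)^{-1/2}\big)$, which agrees with the constant obtained there from the Riccati equation.
\end{remark}

\begin{remark}[Linear processes]
Let $\eps_j=\sum_{i\ge0}a_ie_{j-i}$, where the $e_j$ are i.i.d., centered and square integrable, with a positive $C^2$ density $f$ such that $(\ln f)''$ is bounded. Suppose that both $\sum a_iz^i$ and its reciprocal $\sum c_iz^i$ have square summable coefficients, as for ARFIMA processes with memory parameter in $(-1/2,1/2)$. Then $\sum a_iz^i$ is an outer function, so $(\eps_j)$ and $(e_j)$ generate the same $\sigma$-algebra.

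Adding $yc_i+zc_{i-1}$ to each $e_i$ (with $c_i=0$ for $i<0$) adds $(y,z)$ to $(\eps_0,\eps_1)$ and leaves the other innovations unchanged. The law of an i.i.d.\ sequence with a positive density of finite Fisher information is equivalent to its square summable translates \cite{Shepp}. Hence
$$\frac{q(\eps_0+y,\eps_1+z)}{q(\eps_0,\eps_1)}=\prod_{i\ge0}\frac{f(e_i+yc_i+zc_{i-1})}{f(e_i)},$$
and the Hessian of $\ln q$ has a nonrandom bound. Therefore
$$q(x)\cosh\big(v\cdot\nabla\ln q(x)\big)\le C\big(q(x+v)+q(x-v)\big),\qquad x,v\in\RR^2,\ |v|\le1 .$$
Integration over $v$ bounds $q$ and $\bar q$. Taking unit coordinate vectors for $v$ then bounds $|\nabla q|$ and $\int|\nabla q|dz$. This gives \ref{a3} and the bound in \ref{a5}. For $y=0$ the product is independent of $\bar X_0$, and by continuity of $q$ and $\bar q$ its law is not affected by the conditioning in \eqref{jump}. So the jumps have the closed form
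$$\xi^\pm\overset{d}{=}\sum_{i\ge0}\ln\frac{f(e_i\pm c_i\delta(\theta_0))}{f(e_i)} .$$
\end{remark}

\section{The Proof}

As in \cite{CK12}, we follow the program of \cite{IH} and study $Z_n(u)$ on $\UU_n=[n(\alpha-\theta_0),n(\beta-\theta_0)]$, extended by zero outside this interval. It is a step function with jumps at the points
$$U_j:=n(X_j-\theta_0),\qquad j<n .$$
With dependent innovations each jump is a function of the entire sample. The main step, Lemma \ref{local}, shows that it is almost determined by the observations near the time $j$.

\begin{remark}
We write $\Pb$, $\Ex$ and $m(x)$ when $\theta=\theta_0$. The recursion \eqref{model} is continued beyond $n$, and $X_j:=X_0$ for $j<0$. We set
$$\F_j=\sigma(X_0;\ \eps_i,\ i\le j),\qquad\G_j=\sigma(X_0;\ \eps_i,\ i\ne j,j+1),$$
so that $\F_{j-1}\subset\G_j$. The conditional density of $(\eps_j,\eps_{j+1})$ given $\G_j$ is a time shift $q_j$ of $q$. A Borel function of the context is {\it local} if it depends on finitely many coordinates. Total variation is denoted by $\|\cdot\|$, and $C,c$ are generic positive constants.
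\end{remark}

\begin{remark}\label{avg}
The density of $(\eps_0,\eps_1)$ given any subset of the other innovations is an average of $q$. It is therefore positive, and it and its marginal obey the bounds and moduli in \ref{a3}. By equicontinuity, martingale convergence of such densities is locally uniform. In particular $q^r:=\Ex(q\,|\,\eps_i,\ |i|\le r,\ i\ne0,1)$ satisfies, a.s.\ and in the mean,
\begin{equation}\label{qr}
\sup_{|y|,|z|\le R}|q^r-q|\to0,\qquad\sup_{|y|\le R}\int|q^r-q|\,dz\to0,\qquad r\to\infty .
\end{equation}
The second limit follows by Scheff\'e's lemma, applied along any convergent sequence $(y_r)$. Since $\bar q$ and $f_0$ are bounded, we also have for all $\theta$ and all intervals $I,I'$
\begin{equation}\label{pair}
\begin{aligned}
&\Pb_\theta(X_j\in I\,|\,\G_j)\le C|I|,&&j\ge1,\\
&\Pb_\theta(X_i\in I,\,X_j\in I')\le C|I||I'|,&&0\le i<j.
\end{aligned}
\end{equation}
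\end{remark}

\subsection{Ergodicity}

Ergodicity of $(X_j)$ comes from the freedom to change one innovation while keeping all the others. This idea is related to Hairer's quasi-Markov property \cite{Hai}.

\begin{lemma}\label{erg}
There is a stationary solution $(\bar X_j,\eps_j)_{j\in\ZZ}$ of \eqref{model} such that $(\bar X_j)_{j\le0}$ is conditionally independent of $(\eps_j)_{j\in\ZZ}$ given $(\eps_j)_{j\le0}$. For any such solution and any bounded Borel $F$,
$$\frac1n\sum_{j=1}^nF(X_j,\dots,X_{j+l})\to\Ex F(\bar X_0,\dots,\bar X_l)\quad\text{a.s.}$$
In particular its law is unique.
\end{lemma}

\begin{proof}
Average the laws of $(X_{j+i},\eps_{j+i})_{i\in\ZZ}$ over $1\le j\le n$. The averages are tight by \ref{a4}, and any limit point is stationary. By \eqref{pair} it gives no mass to $\{\bar X_0=\theta_0\}$, so the recursion passes to the limit. Conditional independence means that $\Ex AB=0$ whenever $A$ is a bounded continuous function of finitely many $\bar X_i$, $i\le0$, and $B$ is a bounded function of the innovations with $\Ex(B|\eps_i,\,i\le0)=0$. This also passes to the limit, because the law of the innovations is fixed and $B$ can be approximated in $L^1$ by bounded continuous functions.

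Let $\Phi(x,\eps_2,\eps_3,\dots)$ be the limit, when it exists, of the time averages of $F$ along the solution started from $x$ at time $1$. By Birkhoff's theorem, $F^*:=\Phi(\bar X_1,\eps_2,\dots)$ exists a.s. It equals the backward time average, and so is a function of $(\bar X_j)_{j\le0}$. Given $(\bar X_j)_{j\le0}$ and $(\eps_j)_{j\ne1}$, the variable $\bar X_1$ has a positive density. Hence, with probability one,
$$\Phi(x,\eps_2,\eps_3,\dots)=F^*\quad\text{for Lebesgue almost all }x.$$
Thus $F^*$ is a shift invariant function of the innovations, and is constant by their ergodicity. It remains to note that $X_1$ has a density given $(\eps_j)_{j\ge2}$.
\end{proof}

\subsection{Convergence of f.d.f.}

For $j\ge1$ let $Y_j(x')$ be the context obtained by putting $X_{j+1}=x'$ and continuing the recursion with $\eps_{j+2},\eps_{j+3},\dots$. It is $\G_j$-measurable and $Y_j=Y_j(X_{j+1})$. Define random measures on the space of contexts by
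$$\nu_j(x,\psi)=\int q_j\big(x-m(X_{j-1}),\,x'-m(x)\big)\,\psi(Y_j(x'))\,dx' .$$
Their mass is at most $C$, and
\begin{equation}\label{cond}
\Ex\big(\1_I(X_j)\psi(Y_j)\,\big|\,\G_j\big)=\int_I\nu_j(x,\psi)\,dx,
\end{equation}
also when $I$ and $\psi$ are random and $\G_j$-measurable.

By Scheff\'e's lemma, the map $(y,a)\mapsto q(y,\cdot-a)\in L^1(\RR)$ is continuous, hence uniformly continuous on compacts. So $\nu_j(x)$ has limits $\nu_j^\pm$ in total variation as $x\to\theta_0\pm$. By \ref{a4} and stationarity of $(q_j)$,
\begin{equation}\label{osc}
\lim_{\eta\to0}\ \sup_j\ \Ex\sup_{0<t\le\eta}\|\nu_j(\theta_0\pm t)-\nu_j^\pm\|=0 .
\end{equation}
Let $\bar\nu^\pm$ be the same measures for the stationary solution at $j=0$, and put $Q_\pm=\Ex\bar\nu^\pm/\lambda$. These are probability measures. We have $\bar\nu^-=\Lambda\bar\nu^+$ and $Q_-=\Lambda Q_+$, where
$$\Lambda(w)=\frac{q\big(\theta_0-m(w_{-1}),\,w_1-h(\theta_0)\big)}{q\big(\theta_0-m(w_{-1}),\,w_1-g(\theta_0)\big)}$$
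and $q$ is conditioned on $\eps_i=w_i-m(w_{i-1})$, $i\ne0,1$. By \eqref{jump}, $\xi^+$ has the law of $\ln\Lambda$ under $Q_+$, and $\xi^-$ has the law of $-\ln\Lambda$ under $Q_-$. The laws of $w_1$ under $Q_+$ and $Q_-$ differ by the shift $\delta(\theta_0)\ne0$. Hence $-\infty\le\Ex\xi^\pm<0$, and $Z(u)$ a.s.\ decays exponentially.

The Poisson limit needs only convergence of conditional intensities, in the spirit of \cite{Fr}.

\begin{lemma}\label{pois}
For every bounded local $\psi$,
\begin{equation}\label{lln}
\frac1n\sum_{j=1}^n\Ex\big(\nu_j^\pm(\psi)\,\big|\,\F_{j-1}\big)\to\lambda Q_\pm(\psi)\quad\text{in }L^1 .
\end{equation}
For every local $\psi$ with values in a Euclidean space, the point process $\{(U_j,\psi(Y_j)):1\le j<n\}$ converges in law to a Poisson process of intensity $\lambda$ with independent marks. The mark at $u$ has the law of $\psi$ under $Q_{{\rm sgn}\,u}$.
\end{lemma}

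\begin{proof}
Let $l$ be the range of $\psi$ and $\zeta_j=\eta^{-1}\1_{\{0<X_j-\theta_0<\eta\}}\psi(Y_j)$. The variables $\zeta_j-\Ex(\zeta_j|\F_{j-1})$ are bounded and uncorrelated at lags greater than $l$. By Lemma \ref{erg}, the averages of $\Ex(\zeta_j|\F_{j-1})$ therefore converge in $L^1$ to the stationary mean of $\zeta_j$. Letting $\eta\to0$ and using \eqref{cond} and \eqref{osc}, for both $X$ and $\bar X$, we get \eqref{lln} with the plus sign. The other sign is treated in the same way.

Next, let $F(u,w)=\sum_i\1_{I_i}(u)F_i(w)$, with finitely many disjoint bounded intervals $I_i$ and local $F_i\ge0$ of range $l$. Put
$$\zeta_j=1-e^{-F(U_j,Y_j)},\qquad a_j=\Ex(\zeta_j|\F_{j-1})\le C/n,\qquad D_j=\prod_{1\le i\le j}(1-\zeta_i)e^{a_i}\le C .$$
We have $0\le\zeta_j\le\chi_j:=\1_{\{|U_j|\le K\}}$ for some $K$, and
$$\big|D_j-D_{j-1}-D_{j-l-1}(a_j-\zeta_j)\big|\le C\Big(\frac1n+\chi_j\Big)\Big(\frac1n+\sum_{i=1\vee(j-l)}^{j-1}\chi_i\Big).$$
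The right hand side has mean $O(n^{-2})$ by \eqref{pair}, and $D_{j-l-1}$ is $\F_{j-1}$-measurable. Hence $\Ex D_{n-1}=1+O(1/n)$. By \eqref{cond}--\eqref{lln}, $\sum_{j<n}a_j$ converges in probability to $a:=\lambda\int Q_{{\rm sgn}\,u}(1-e^{-F(u,\cdot)})du$. Therefore $\Ex\exp(-\sum_jF(U_j,Y_j))\to e^{-a}$, which is the required Laplace functional.
\end{proof}

Let $J_j:=\ln L(X_j+)-\ln L(X_j)$ be the jump of $\ln Z_n$ at $U_j$, and let $V_n=\{1\le j<n:|U_j|\le K\}$. Let $\Lambda^r$ be the local function obtained from $\Lambda$ by replacing $q$ with $q^r$. Under $Q_\pm$ the law of $(\eps_i)_{i\ne0,1}$ is absolutely continuous with respect to its original law. So by \eqref{qr} the numerator and the denominator of $\Lambda^r$ converge $Q_\pm$-a.s.\ to those of $\Lambda$.

\begin{lemma}\label{local}
For all $K>0$ and $0<\eta<1$,
$$\lim_{r\to\infty}\varlimsup_{n\to\infty}\Pb\Big(\max_{j\in V_n}|J_j-\ln\Lambda^r(Y_j)|>\eta\Big)=0 .$$
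\end{lemma}

\begin{proof}
For $e\in\RR^n$, let $q_{j,n}(\cdot|e)$ be the density of $(\eps_j,\eps_{j+1})$ given that $\eps_i=e_i$ for all the other $i\in[1,n]$. Define $q_j^r(\cdot|e)$ in the same way, using only $|i-j|\le r$. When $\theta$ crosses $X_j$, only the residual $\eps^\theta_{j+1}$ changes. Thus, for $\theta$ in either interval of constancy of $L$ adjacent to $X_j$,
\begin{equation}\label{Jj}
J_j=\ln\frac{q_{j,n}\big(\eps_j^\theta,\,X_{j+1}-h(X_j)\,\big|\,\eps^\theta\big)}{q_{j,n}\big(\eps_j^\theta,\,X_{j+1}-g(X_j)\,\big|\,\eps^\theta\big)} .
\end{equation}
This holds a.s.\ for any versions of the densities, since it suffices to take $\theta$ rational, and then $\eps^\theta$ has a density under $\Pb$.

For $r<j\le n-r$ put $\Delta_j(e)=\sup_{[-R,R]^2}|q_{j,n}(\cdot|e)-q^r_j(\cdot|e)|$, and put $\Delta_j=0$ for other $j$. Under $\Pb_\theta$ the residuals $\eps^\theta$ are the true innovations. So $\Delta_j(\eps^\theta)$ is then $\G_j$-measurable, and by Jensen's inequality its mean is at most $\omega_r:=\Ex\sup_{[-R,R]^2}|q-q^r|$. Changing the measure to $\Pb_{\theta_0+u/n}$ and applying \eqref{pair}, we get
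\begin{equation}\label{key}
\Ex\int_{-K}^KZ_n(u)\sum_{j\in V_n}\Delta_j\big(\eps^{\theta_0+u/n}\big)\,du\le CK^2\omega_r .
\end{equation}

Fix $\kappa>0$. By Lemma \ref{pois} and \eqref{pair} there are $N$, $R$ and $c_0>0$, {\it not depending on $r$}, such that for each large $r$ and all large $n$ the following hold with probability at least $1-\kappa$:
\begin{itemize}
\item $|U_0|>K$, $|V_n|\le N$, and the points $0$, $\pm K$ and $U_j$, $j\in V_n$, are at least $c_0$ apart;
\item the indices in $V_n$ are at distance greater than $r+1$ from each other and from $0$ and $n$;
\item for $j\in V_n$, the numerator and the denominator of $\Lambda^r(Y_j)$ are at least $c_0$, and their arguments lie in $[-R+1,R-1]^2$.
\end{itemize}
We work on this event. If $j\in V_n$ and $|\theta-\theta_0|\le K/n$, then $\eps_i^\theta=\eps_i$ for $|i-j|\le r$, $i\ne j+1$. By \eqref{Jj} and equicontinuity, for large $n$ and $\theta$ in an interval adjacent to $X_j$,
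\begin{equation}\label{impl}
\Delta_j(\eps^\theta)\le c_0\eta/8\quad\text{implies}\quad|J_j-\ln\Lambda^r(Y_j)|\le\eta .
\end{equation}
In that case also $|J_j|\le M:=1+\ln(C/c_0)$.

Suppose that the integral in \eqref{key} is less than $c_0^2\eta e^{-NM}/8$. Its integrand is constant between consecutive points $U_j$, and these intervals have length at least $c_0$. So the premise of \eqref{impl} holds on each interval where $Z_n\ge e^{-NM}$. Start from the interval containing $0$, where $Z_n=1$, and move outwards. By induction, each jump satisfies the conclusion of \eqref{impl}, and $Z_n$ remains at least $e^{-NM}$. By \eqref{key} and \eqref{qr}, the probability that our supposition fails tends to zero as $r\to\infty$, uniformly in $n$. Since $\kappa$ is arbitrary, the lemma follows.
\end{proof}

By Lemmas \ref{pois} and \ref{local}, the point process $\{(U_j,J_j)\}$ converges to the Poisson process marked by $\ln\Lambda$. Hence $Z_n\Longrightarrow Z$ in $L^1[-K,K]$ for each $K$, jointly with the finite dimensional distributions.

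\subsection{Equicontinuity}

The likelihoods at $\theta$ and $\theta'$ coincide unless an observation falls between these points. So by \eqref{pair} the laws of the sample satisfy
\begin{equation}\label{TV}
\|\Pb^n_\theta-\Pb^n_{\theta'}\|\le Cn|\theta-\theta'| .
\end{equation}
Further, let $I_i=[i,i+1]\cap\UU_n$ and $0<t<1$. Split $I_i$ into at most $2/t$ closed intervals of length at most $t$. By \eqref{pair}, with probability at least $1-Ct$ none of them contains two of the points $U_j$. Then every value of $Z_n$ on $I_i$ is taken at one of their endpoints. Hence, for any event $\Omega$ and $x>0$,
\begin{equation}\label{grid}
\Pb\Big(\Omega,\ \sup_{I_i}Z_n>x\Big)\le Ct+\frac{C}{t\sqrt x}\ \sup_{u\in I_i}\Ex Z_n^{1/2}(u)\1_\Omega .
\end{equation}

\subsection{Large deviations estimate}

Let $\HH_j=\sigma(X_0,\dots,X_j)$ and $\theta=\theta_0+u/n$. Under $\Pb_\theta$, the density of $(X_j,X_{j+1})$ given $\HH_{j-1}$ is
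$$\pi_j^\theta(x,x')=q_j^\circ\big(x-m(X_{j-1},\theta),\,x'-m(x,\theta)\,\big|\,\eps_1^\theta,\dots,\eps_{j-1}^\theta\big),$$
where $q_j^\circ$ is the density of $(\eps_j,\eps_{j+1})$ given $\eps_1,\dots,\eps_{j-1}$. Put $A_j=\iint(\pi_j^\theta\pi_j^{\theta_0})^{1/2}$. As in \cite{CK12}, but conditioning on two observations at a time, we get
\begin{equation}\label{hell}
\Ex\Big[Z_n^{1/2}(u)\prod_{j<n,\ j\ {\rm odd}}A_j^{-1}\Big]\le1 .
\end{equation}
To bound $A_j$ we use the fact that $\pi_j^{\theta_0}$ jumps at $x=\theta_0$, whereas $\pi_j^\theta$ does not, whatever the past residuals are. Call $j$ {\it good} if $|X_{j-1}|\le R$ and
$$|\pi_j^{\theta_0}(\theta_0+,x_*)-\pi_j^{\theta_0}(\theta_0-,x_*)|\ge1/R'\quad\text{for some }|x_*|\le R' .$$

Given $\kappa>0$, we can choose $R$ and $R'$ so that every large $j$ is good with probability at least $1-\kappa$. Indeed, choose $R$ first by \ref{a4}. By Remark \ref{avg}, $q_j^\circ$ converges in law, for the locally uniform topology, to $q^\circ=\Ex(q|\eps_i,\,i<0)$. For each $y$ the function $q^\circ(y,\cdot)$ is positive and integrable, hence not periodic. So the open sets
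$$\Big\{y:\ \max_{|x'|\le R'}|q^\circ(y,x'-g(\theta_0))-q^\circ(y,x'-h(\theta_0))|>2/R'\Big\}$$
increase to $\RR$ as $R'\to\infty$, and eventually cover any given compact set. This provides $R'$.

Let $j$ be good. On $\{|x-\theta_0|<|\theta-\theta_0|\}$ the function $m(x,\theta)$ equals either $h$ or $g$. By Remark \ref{avg} there is a nonrandom $t_0>0$, independent of $j$ and $\theta$, such that
\begin{align*}
|\pi_j^{\theta_0}(\theta_0+t,x')-\pi_j^{\theta_0}(\theta_0-t,x')|&\ge3/(4R'),\\
|\pi_j^{\theta}(\theta_0+t,x')-\pi_j^{\theta}(\theta_0-t,x')|&\le1/(4R')
\end{align*}
whenever $0<t<t_0\wedge|\theta-\theta_0|$ and $|x'-x_*|<t_0$. At one of the two points $(\theta_0\pm t,x')$ the densities thus differ by at least $1/(4R')$. As they are bounded and $\Theta$ is bounded,
$$1-A_j=\frac12\iint\Big(\sqrt{\pi_j^\theta}-\sqrt{\pi_j^{\theta_0}}\Big)^2\ge c|\theta-\theta_0|=c|u|/n .$$

Let $\Omega_n$ be the event that at least $n/4$ odd indices $j<n$ are good. By Markov's inequality $\varlimsup_n\Pb(\Omega_n^c)\le2\kappa$, and by \eqref{hell}
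$$\Ex Z_n^{1/2}(u)\1_{\Omega_n}\le e^{-c|u|},\qquad u\in\UU_n .$$
Apply \eqref{grid} with $x=e^{-c|i|}$ and $t=e^{-c|i|/4}$, and sum over $|i|\ge K-1$. Since $\kappa$ is arbitrary, we obtain
\begin{equation}\label{tail}
\lim_{K\to\infty}\varlimsup_{n\to\infty}\Pb\Big(\int_{|u|>K}|u|Z_n(u)du>\eta\Big)=0,\qquad\eta>0 .
\end{equation}
Hence $Z_n\Longrightarrow Z$ in $L^1((1+|u|)du)$, and by \ref{a1}
$$n(\tilde\theta_n-\theta_0)=\frac{\int_{\UU_n}u\,p(\theta_0+u/n)Z_n(u)du}{\int_{\UU_n}p(\theta_0+u/n)Z_n(u)du}\Longrightarrow\tilde u .$$

\subsection{Efficiency}\label{eff}

This step is the classical invariance argument for Pitman estimators; cf.\ \cite{IH}, \cite{GKN}. Put $Z^v=Z(v+\cdot)/Z(v)$. Weighting by $Z(v)$ interchanges $Q_+$ and $Q_-$ for the marks between $0$ and $v$, so that
\begin{equation}\label{shift}
\Ex\,Z(v)F(Z^v)=\Ex F(Z)
\end{equation}
for any functional $F\ge0$. Given $Z$, draw $V$ from the density $Z/\int Z$. Since $1/\int Z=Z^v(-v)/\int Z^v$, \eqref{shift} gives
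$$\Ex F(Z^V)=\int\Ex\Big[F(Z)\frac{Z(-v)}{\int Z}\Big]dv=\Ex F(Z).$$
Consequently
\begin{equation}\label{unif}
\Ex\tilde u^2=\Ex(\tilde u-V)^2,\qquad\frac{\int_{-\infty}^0Z}{\int Z}\overset d=\frac{\int_{-\infty}^VZ}{\int Z}\sim{\rm Uniform}(0,1).
\end{equation}

Let $\mathcal R_M(I)=\inf_a\int_I((u-a)^2\wedge M)Z(u)du\big/\int_IZ$. The supremum in \eqref{LB} is at least the Bayes risk for the uniform prior on $|u|\le K$. By Fatou's lemma and \eqref{shift}, the lower limit of this risk is at least
$$\frac1{2K}\int_{-K}^K\Ex\,Z(v)\mathcal R_M([-K,K])\,dv=\frac1{2K}\int_{-K}^K\Ex\mathcal R_M([-K-v,K-v])\,dv .$$
The right hand side tends to $\Ex\mathcal R_M(\RR)$ as $K\to\infty$. As $M\to\infty$, $\mathcal R_M(\RR)$ increases to the conditional variance of $V$ given $Z$. Thus \eqref{LB} follows from \eqref{unif}.

Since $\Ex Z(u)=1$, the laws $\Pb^n_{\theta_0+u/n}$ are contiguous to $\Pb^n_{\theta_0}$. By Le Cam's third lemma and \eqref{shift}, $n(\tilde\theta_n-\theta_0)-u\Longrightarrow\tilde u$ under these laws. So the truncated risk converges to $\Ex(\tilde u^2\wedge M)$, and by \eqref{TV} the convergence is uniform in $|u|\le K$. This completes the proof of Theorem \ref{T1}.

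\subsection{Adaptation}

We now prove Theorem \ref{T2}. By \ref{a5}, with a new exponent $\gamma>0$,
\begin{equation}\label{hold}
\|\nu_j(x)-\nu_j(\tilde x)\|\le C|x-\tilde x|^\gamma
\end{equation}
for all $x,\tilde x\in[\alpha-1,\beta+1]$ on the same side of $\theta_0$.

\medskip\noindent{\it The pilot estimator.}
Let $\psi(w)=\arctan w_1$ and $G(x)=n_0^{-1}\sum_{j=1}^{n_0}\Ex(\nu_j(x,\psi)|\F_{j-1})$. The conditionally centered terms of $S_i$ are uncorrelated at lags greater than one. Summing over the $O(1/d)$ relevant values of $i$, we get
$$\Ex\sum_i\Big(S_i-\frac1d\int_{id}^{(i+1)d}G\Big)^2\le\frac C{n_0d^2}\to0 .$$
By \eqref{hold}, $G$ is uniformly H\"older on each side of $\theta_0$. By \eqref{lln}, its jump at $\theta_0$ converges in probability to $\lambda(Q_+-Q_-)(\psi)$. This is not zero, because $\arctan$ is strictly increasing. So $|S_{i+1}-S_{i-1}|$ has a positive limit when $id\le\theta_0<(i+1)d$, and is uniformly small when $|id-\theta_0|>2d$. Hence the event $E=\{|\check\theta-\theta_0|\le2d\}\in\F_{n_0+1}$ has probability tending to one.

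\medskip\noindent{\it Comparison of scales.}
In the rest of this subsection $j$ runs over $n_0+1<j\le n-k$. The functions $\mu_j$ and $\ell_j:=\ln(\mu_j/(1-\mu_j))$ are $\F_{j-1}$-measurable, and $|\ell_j|\le\ln n$. For any $\F_{j-1}$-measurable functions $\psi_j$ of the context with $|\psi_j|\le C\ln^2n$, put
$$\langle\psi\rangle_\pm=\frac1n\,\Ex\,\1_E\sum_j\nu_j^\pm(\psi_j).$$
By \eqref{cond} and \eqref{hold},
\begin{align}
\frac1{nb}\,\Ex\,\1_E\sum_{j\in T:\,v_j=0}\psi_j(Y_j)&=\langle\psi\rangle_++o(1),\label{far}\\
\frac1u\,\Ex\,\1_E\sum_j\1_{\{0\le U_j<u\}}\psi_j(Y_j)&=\langle\psi\rangle_++o(1),\qquad0<u\le2nb.\label{near}
\end{align}
The errors are $O((b^\gamma+d/b)\ln^2n)$, uniformly in $u$. The same relations hold with $\langle\psi\rangle_-$ for $v_j=1$ and for $-u\le U_j<0$. Thus an average over the large set $T$ controls the few observations closest to $\theta_0$.

\medskip\noindent{\it Estimation of the jumps.}
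We use the standard ``follow the leader'' bound of sequential prediction \cite{CL}. Let $z_1,\dots,z_N$ be the labels $v_j$, in their time order, of those $j\in T$ whose contexts lie in one cell of $\PP_k$. Let $\bar z_t$ be the mean of the first $t$ of them. By induction on $N$,
$$\sum_{t\le N}(\bar z_t-z_t)^2\le\min_a\sum_{t\le N}(a-z_t)^2 .$$
The $t$-th forecast $\mu_j(Y_j)$ omits at most $k+1$ of the first $t$ labels and adds two fictitious ones. So it differs from $\bar z_t$ by at most $(k+3)/t$. Hence, for any function $\bar\mu$ with values in $[0,1]$ which is constant on the cells of $\PP_k$,
\begin{equation}\label{regret}
\sum_{j\in T}\Big[(\mu_j(Y_j)-v_j)^2-(\bar\mu(Y_j)-v_j)^2\Big]\le Ck|\PP_k|\ln n=n^{o(1)},
\end{equation}
where we used $|\PP_k|=e^{O(k^2)}$.

Let $\mu=\Lambda/(1+\Lambda)$, and let $\mu^r$ be its average over the cells of $\PP_r$ with respect to $Q_++Q_-$. The partitions are nested and generate the Borel sets, so $\mu^r\to\mu$ a.s.\ under $Q_\pm$. Take $\bar\mu=\mu^r$ and $\psi_j=\mu_j-\mu^r$. The summand in \eqref{regret} is then $\psi_j^2+2\psi_j(\mu^r-v_j)$, evaluated at $Y_j$. By \eqref{far},
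\begin{align*}
\langle\psi^2\rangle_++\langle\psi^2\rangle_-&\le2\langle\psi(1-\mu^r)\rangle_--2\langle\psi\mu^r\rangle_++o(1)\\
&\le\frac2n\sum_j\Ex\big\|(1-\mu^r)\nu_j^--\mu^r\nu_j^+\big\|+o(1).
\end{align*}
If $q_j$ is replaced by $q_j^{r'}$, the last norm becomes a bounded function of finitely many observations around $j$, to which Lemma \ref{erg} applies. By \eqref{qr} and \ref{a4}, the mean error of this replacement tends to zero as $r'\to\infty$, uniformly in $j$. So the right hand side converges to
$$2\Ex\big\|(1-\mu^r)\bar\nu^--\mu^r\bar\nu^+\big\|=2\lambda\int|\mu-\mu^r|\,d(Q_++Q_-),$$
where we used $\bar\nu^-=\mu(\bar\nu^++\bar\nu^-)$. Therefore
\begin{equation}\label{L2}
\lim_{r\to\infty}\varlimsup_{n\to\infty}\big\langle(\mu_j-\mu^r)^2\big\rangle_\pm=0 .
\end{equation}

With probability tending to one, $V_n\subset T$. By \eqref{near} and \eqref{L2}, $\max_{j\in V_n}|\mu_j(Y_j)-\mu^r(Y_j)|$ tends to zero in probability as $n\to\infty$ and then $r\to\infty$. Both $\mu^r$ and $\Lambda^r/(1+\Lambda^r)$ converge $Q_\pm$-a.s.\ to $\mu\in(0,1)$. So Lemmas \ref{pois} and \ref{local} give $\max_{j\in V_n}|\ell_j(Y_j)-J_j|\to0$ in probability. With $Z_n^*(u):=L^*(\theta_0+u/n)/L^*(\theta_0)$ on $E$, this yields
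\begin{equation}\label{close}
\sup_{|u|\le K}|Z_n^*(u)-Z_n(u)|\to0\quad\text{in probability.}
\end{equation}

\medskip\noindent{\it The tails of $Z_n^*$.}
We treat $u>0$, the other side being symmetric. Consider a cell containing $N$ of the contexts $Y_j$, $j\in T$. If $j$ carries the $z$-th zero label in this cell and $\ell_j(Y_j)>t$, then $z-k<(N+1)e^{-t}$. So there are at most $(N+1)e^{-t}+k$ such indices. Multiply this bound by $2(t-M)$, integrate over $M<t<\ln n$ and sum over the cells. Since $\Ex|T|\le Cnb$, \eqref{far} gives
\begin{equation}\label{UI}
\varlimsup_{n\to\infty}\big\langle((\ell_j-M)^+)^2\big\rangle_+\le Ce^{-M},\qquad M\ge0 .
\end{equation}

Choose $M_0$ so large that $Q_+(\ln\Lambda\vee(-M_0))=-2c_1<0$, and now put $\psi_j=(\ell_j+M_0)^+$. Then
\begin{equation}\label{drift}
\frac1n\sum_j\Ex\big(\nu_j^+(\psi_j)\,\big|\,\F_{j-1}\big)\to\lambda(M_0-2c_1)\quad\text{in probability.}
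\end{equation}
Indeed, by \eqref{UI} we may truncate $\psi_j$ at a high level. The truncated function is Lipschitz in $\mu_j$, so by \eqref{L2} we may replace $\mu_j$ with $\mu^r$, and then \eqref{lln} applies.

Let $\Sigma(u)=\sum_j\1_{\{0\le U_j<u\}}\psi_j(Y_j)$ and $N(u)=\sum_j\1_{\{0\le U_j<u\}}$. Both are nondecreasing, and on $E$
$$\ln Z_n^*(u)\le\Sigma(u)-M_0N(u).$$
Let $\bar\Sigma(u)$ be the sum of the conditional means of the terms of $\Sigma(u)$ given $\F_{j-1}$. By \eqref{hold} and \eqref{drift}, $\bar\Sigma(u)/u\to\lambda(M_0-2c_1)$ in probability, uniformly in $0<u\le2nb$. Moreover, in this range
$$\Ex\,\1_E\big(\Sigma(u)-\bar\Sigma(u)\big)^2\le Cu+Cnk(u/n)^2\ln^2n\le Cu .$$
Here the diagonal terms are bounded by \eqref{near} and \eqref{UI}, the terms at lags $1,\dots,k$ are bounded by \eqref{pair}, and the remaining terms vanish. The same statements hold for $N(u)$, with the limit $\lambda$.

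Apply Chebyshev's inequality at the points $u=i^2$ and use monotonicity between them. As $Z_n^*$ vanishes beyond $n(b+2d)$ on $E$, we obtain
$$\lim_{K\to\infty}\varliminf_{n\to\infty}\Pb\big(Z_n^*(u)\le e^{-\lambda c_1u}\text{ for all }u\ge K\big)=1 .$$
Together with \eqref{tail} and \eqref{close}, this shows that $\int(1+|u|)|Z_n^*-Z_n|\,du\to0$ in probability. Hence $n(\theta_n^*-\tilde\theta_n)\to0$. By contiguity this also holds under $\Pb_{\theta_0+u/n}$, and efficiency follows as in Section \ref{eff}. Finally, $\int_{-\infty}^0Z_n^*/\int Z_n^*$ is asymptotically uniform by \eqref{unif}, which gives the coverage probability. Theorem \ref{T2} is proved.

\subsection{Gaussian innovations}

It remains to prove Theorem \ref{T3}. If $\sigma_*>0$, then $q$ is a normal density with a random mean and a fixed nondegenerate covariance. So \ref{a3} and the bound in \ref{a5} hold. For each $y$ the density $q(y,\cdot)/\bar q(y)$ is normal with variance $\sigma_*^2$, and \eqref{jump} gives the law stated in (i).

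\medskip\noindent{\it The case $\sigma_*=0$.}
Given $\F_{j-1}$, the variable $X_j$ is normal with variance $\sigma^2$. So \eqref{pair} holds with $\F_{j-1}$ in place of $\G_j$. Consequently \eqref{grid} and the construction of $\bar X$ in Lemma \ref{erg} remain valid.

Drive $X$ and $\bar X$ by the same innovations, with $X_0$ independent of $(\bar X,\eps)$, and add the past of $\bar X$ to the filtration. The distance $B_j=|X_j-\bar X_j|$ is $\F_{j-1}$-measurable. It satisfies $B_{j+1}\le\rho B_j+|\delta(\theta_0)|$, so eventually $B_j\le B:=1+|\delta(\theta_0)|/(1-\rho)$. If the two solutions are in the same regime at time $j$, then $B_{j+1}\le\rho B_j$. The conditional probability that they are not is at most $\Pb(|\sigma\zeta|\le B_j/2)$, where $\zeta\sim N(0,1)$. So once $B_j\le B$, they share their regimes forever with conditional probability at least
$$\prod_{i\ge0}\Pb\big(|\sigma\zeta|>B\rho^i/2\big)>0 .$$
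By L\'evy's zero-one law, $B_j\to0$ a.s. The limiting empirical law of $\bar X_j$ thus coincides with that of $X_j$. It is therefore an invariant function of the innovations, and hence nonrandom. The proof of Lemma \ref{pois} now goes through without marks, with the normal predictive density in place of $\nu_j(x,1)$. So $\{U_j\}$ converges to a Poisson process of intensity $\lambda>0$.

Let $\Gamma_n$ be the covariance matrix of $\eps=(\eps_1,\dots,\eps_n)$ and write $\Gamma_n^{-1}=A^\top A$ with $A$ lower triangular. Put $v=\eps^{\theta_0+u/n}-\eps$. The vector $e=A\eps$ is standard normal, $(Av)_j$ is $\HH_{j-1}$-measurable, and $\ln Z_n(u)=-e\cdot Av-|Av|^2/2$. Hence
$$\Ex\,Z_n^{1/2}(u)\exp\big(v^\top\Gamma_n^{-1}v/8\big)=1 .$$
Let $\sigma_r^2={\rm Var}(\eps_0|\eps_i,\ 0<|i|\le r)$, so that $\sigma_r\to0$. Suppose that $U_j$ lies between $0$ and $u$. Outside an event of probability $O(r/n)$, $v_{j+1}=\pm\delta(X_j)$ is the only nonzero entry of $v$ within distance $r$ of $j+1$, and this window lies in $[1,n]$. Let $a\cdot\eps$ be the error of interpolating $\eps_{j+1}$ from this window. By the Cauchy--Schwarz inequality,
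$$v^\top\Gamma_n^{-1}v\ge\frac{(a\cdot v)^2}{a^\top\Gamma_na}=\frac{\delta(X_j)^2}{\sigma_r^2}.$$
As $r$ is arbitrary,
$$Z_n(u)-\1_{\{\text{no }U_j\text{ lies between }0\text{ and }u\}}\to0\quad\text{in probability.}$$
By the argument leading to \eqref{grid}, this is uniform on compacts. So $Z_n$ converges in $L^1[-K,K]$ to the indicator of $(-\tau_-,\tau_+)$. Statement (ii) follows from this and the tail bound below.

\medskip\noindent{\it Tails and moments.}
This part covers both cases. Given $\HH_{j-1}$, the variable $X_j$ is normal under $\Pb$, with some mean $a_j$ and a variance $\hat\sigma_j^2\in[\sigma^2,\Ex\eps_0^2]$. Let $I$ be the interval between $\theta_0$ and $\theta=\theta_0+u/n$. Given also $X_j=x$, the means of $X_{j+1}$ under $\theta$ and $\theta_0$ differ by $\zeta_j\pm\delta(x)\1_I(x)$, where $\zeta_j$ is $\HH_{j-1}$-measurable. This difference is at least $\min_{[\alpha,\beta]}|\delta|/2$ in absolute value either on all of $I$ or on all of its complement. Integrating over $x'$ and applying the Cauchy--Schwarz inequality in $x$, we get
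$$A_j^2\le1-c\,\big[\Pb(X_j\in I|\HH_{j-1})\wedge\Pb(X_j\notin I|\HH_{j-1})\big]\le1-c\,\frac{|u|}n\,e^{-Ca_j^2}.$$
Put $W_n=n^{-1}\sum_{j\le n}a_j^2$. By \eqref{hell} and Jensen's inequality,
$$\Ex Z_n^{1/2}(u)\1_{\{W_n\le y\}}\le\exp\big(-c|u|e^{-C_1y}\big).$$

Since $a_j=X_j-\hat\sigma_je_j$, \eqref{growth} gives $nW_n\le C(n+X_0^2+|\eps|^2+|e|^2)$. The covariances of $(\eps_j)$ tend to zero, so the largest eigenvalue of $\Gamma_n$ is $o(n)$. By Gaussian concentration of the norms $|\eps|$ and $|e|$, there are $y_1$ and $K_n\to\infty$ such that
$$\Pb(W_n>y)\le\Pb(X_0^2>n)+2e^{-K_ny},\qquad y\ge y_1 .$$

Fix $p>2$. Apply \eqref{grid} with $\Omega=\{W_n\le\ln|i|/(2C_1)\}$ and $x=t=|i|^{-p}$. As only $|i|\le Cn$ matter, for $n\ge n(p)$ we get
$$\Pb\Big(\sup_{I_i}Z_n>|i|^{-p}\Big)\le C_p|i|^{-p}.$$
So $\int_{|u|>K}|u|Z_n\le CK^{2-p}$ outside an event of probability $C_pK^{1-p}$, which proves \eqref{tail}. Also $\int Z_n\ge K^{2-p}$ unless some $|U_j|\le K^{2-p}$, an event of probability at most $CK^{2-p}$. Hence
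$$\Pb\big(n|\tilde\theta_n-\theta_0|>K+C_p\big)\le C_pK^{2-p},\qquad n\ge n(p).$$
As $p$ is arbitrary, all moments converge. Theorem \ref{T3} is proved.

\section{Discussion}

An observation assigned to the wrong regime spoils exactly one residual. The information about the threshold is therefore the information about one outlier in the innovations, and the future helps to detect it as well as the past. This is why the two-sided density appears in \eqref{jump}. Two-sided contexts serve a similar purpose in universal denoising \cite{W}, which suggested Step 2 of our estimator.

The contribution of the future can be arbitrarily large. For Gaussian $\eps_j=e_j-ce_{j-1}$ with $|c|<1$, the prediction error does not depend on $c$, while $D=\delta(\theta_0)^2/(\sigma^2(1-c^2))$. At $|c|=1$ we are in case (ii) of Theorem \ref{T3}. The posterior then concentrates on the gap between the two observations adjacent to $\theta_0$, and the limit risk is $1/(2\lambda^2)$. It depends on the size of the jump only through the stationary density.

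Some limitations should be noted. For non-Gaussian innovations, efficiency is proved for the truncated risk in \eqref{LB}, and convergence of moments is not claimed. Ergodicity gives no rate for the probability that the sample stays away from the threshold. For the same reason Theorem \ref{T2} holds for each model, with no uniformity over models, and its tuning constants were chosen only for convenience of the proof. Non-Gaussian innovations which are determined by their past and future together violate \ref{a3}, and their treatment remains open.

\end{document}
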